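\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\heading}[1]{\bigskip{\noindent\large\bf #1}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\eff}{{\rm eff}}
\newcommand{\T}{^{\rm T}}
\newcommand{\real}{\mathbb{R}}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}

\title{The Linearity Condition and the Price of an Unknown Link in Designed Single-index Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that when the predictors in a single-index regression can be set anywhere in a convex region, an unknown link costs at most a factor of four in sample size. The factor is sharp in every dimension, whereas insisting on the linearity condition can cost an unbounded factor. For single contrasts, an unknown link costs nothing on every region exactly when the reciprocal square root of its Fisher information is convex, as in logistic, probit and log-linear Poisson regression. For these links the worst loss of $D$-efficiency with $p$ predictors has exact order $p^{-1/2}$. Ellipsoids are the only regions on which there is never a cost.
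\end{abstract}

\section{Introduction}
\subsection{Designed Single-index Regressions}
Suppose that an experimenter chooses a point $X$ in a convex region $K\subset\real^p$ and observes a response $Y$ with density $\eta(y|\beta_0\T X)$, where $\|\beta_0\|=1$. We call $\eta$ the link. The goal is to estimate the direction $\beta_0$, or one feature of it such as the ratio of two coefficients.

We compare two experimenters. The first knows $\eta$ and fits $\eta(y|\alpha+\gamma\T x)$ with a free intercept and free slopes, as in a generalized linear model. The second knows only that the regression has a single index. Each uses the design that is best for his or her own problem. How many more runs does the second need?

We show that four times as many always suffice, whatever the region, the link, the dimension and the design criterion. We then find the links, and the regions, for which no extra runs are needed to first order.

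\subsection{Linearity Condition}
A distribution of $X$ satisfies the linearity condition if $\E(X|\beta_0\T X)$ is an affine function of $\beta_0\T X$ (Li and Duan, 1989). Shao, Cook and Weisberg (2010) showed that $\beta_0$ can then be estimated adaptively, that is, as efficiently as if the link were known. They conjectured that the condition is also necessary. For a given distribution of $X$, necessity can be read from the efficiency bound of Ma and Zhu (2013); see (\ref{eq:gap}) below. Ma, Jiang and Henmi (2020) improved on the efficient estimator by using the condition as a restriction on sampled predictors. In an experiment the predictors are chosen, and carry no information of their own.

Shao et al.\ (2010) also suggested bringing the condition about, either by design or by re-weighting (Cook and Nachtsheim, 1994). That suggestion leads to our question. A design that satisfies the condition makes the two experimenters equal, but it may do so by handicapping both, and the first has no reason to use it. We will see that the handicap can be arbitrarily large.

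\subsection{Optimal Design}
We work with locally optimal designs (Chernoff, 1953; Pukelsheim, 1993). For a known link, Ford, Torsney and Wu (1992) constructed such designs from the geometry of Elfving (1952), and Radloff and Schwabe (2019) treated the ball. Uncertainty about the link has been handled by compromising among specified candidates (Woods, Lewis, Eccleston and Russell, 2006; Biedermann, Dette and Pepelyshev, 2006). In, Li, Tai and Wu (2026) bounded the number of responses that must be queried to nearly minimize a fitting error when the link is unknown. That is a different goal from efficient estimation of $\beta_0$.

We know of no earlier comparison between the optimal information with a known link and with a completely unspecified one. Our proofs borrow the duality arguments of Elfving (1952) and of Silvey and Titterington (1973).

\section{Main Results}
Let $\eta(y|t)$ be a density with respect to a measure $\nu$, for $t$ in an open interval $\mathcal T$, and let $\sqrt{\eta(y|t)}$ be continuously differentiable in $t$. Write
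\[
l(t,y)=\frac{\partial}{\partial t}\log\eta(y|t),\qquad
J(t)=\int l^2(t,y)\eta(y|t)\,d\nu(y),\qquad \sigma(t)=J(t)^{-1/2}.
\]
We assume that $J$ is positive and continuously differentiable. Every such $J$ occurs: take $Y$ normal with variance one and a mean whose derivative is $\sqrt J$.

A \emph{region} is a compact convex set $K\subset\real^p$, $p\ge2$, with nonempty interior, whose index range $I=\beta_0\T K$ lies in $\mathcal T$. Put $q=p-1$ and complete $\beta_0$ to an orthogonal matrix $(\beta_0,\Gamma)$. We use the coordinates $t=\beta_0\T x$ and $z=\Gamma\T x$, call $t$ the \emph{level} of $x$, and write $K_t=\{z:(t,z)\in K\}$. A \emph{design} $\xi$ is a finitely supported distribution of $(T,Z)$ on $K$.

The information matrices for the direction, with the link known and unknown, are
\begin{align*}
L(\xi)&=\E\{J(T)(Z-a-bT)(Z-a-bT)\T\},\\
U(\xi)&=\E\{J(T)\Var(Z|T)\},
\end{align*}
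where $a+bT$ is the least squares fit to $Z$ with weights $J(T)$. The first comes from eliminating the intercept and the length of $\gamma$. The second is the bound of Ma and Zhu (2013, Remark 5). The forms $h\T L(\xi)h$ and $h\T U(\xi)h$ are the minima of $\E[J(T)\{h\T Z-m(T)\}^2]$ over affine functions $m$ and over all functions $m$. Hence $L$ and $U$ are concave in $\xi$ for the usual order on symmetric matrices. Moreover
\begin{equation}\label{eq:gap}
L(\xi)-U(\xi)=\E[J(T)\{\E(Z|T)-a-bT\}\{\E(Z|T)-a-bT\}\T],
\end{equation}
which vanishes exactly when $\xi$ satisfies the linearity condition. For standardized predictors the common value is then the information in Shao et al.\ (2010).

A \emph{criterion} $\Phi$ is a nonnegative, concave, positively homogeneous function on the nonnegative definite $q\times q$ matrices that is not identically zero. Such a function is nondecreasing. The main examples are
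\[
\Phi_D(M)=(\det M)^{1/q},\qquad \Phi_c(M)=\min\{h\T Mh:c\T\Gamma h=1\},
\]
where $\Gamma\T c\ne0$. The second is the reciprocal of the asymptotic variance for the contrast $c\T\beta_0$. By the delta method it also covers a ratio of coefficients. Define
\[
\eff_\Phi(K)=\frac{\sup_\xi\Phi\{U(\xi)\}}{\sup_\xi\Phi\{L(\xi)\}},
\]
and abbreviate the two examples to $\eff_D$ and $\eff_c$. An unknown link multiplies the required sample size by $1/\eff_\Phi$.

For a fixed design, $U$ can vanish while $L$ is nonsingular. Convexity of the region lets us repair any such design.

\begin{lemma}\label{lem:pair}
For every design $\xi$ there is a design $\xi'$, not depending on the link, such that $U(\xi')\ge L(\xi)/4$.
\end{lemma}

\begin{proof}
Join a point of $K$ of lowest level to one of highest level. This chord lies in $K$ and is the graph of an affine function of $t\in I$. Subtracting that function from $z$ changes neither $U$ nor $L$, so we may assume that
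\begin{equation}\label{eq:axis}
0\in K_t\quad\mbox{for all }t\in I.
\end{equation}
Put $S(\xi)=\E\{J(T)ZZ\T\}$, so that $S(\xi)\ge L(\xi)$. Form $\xi'$ by moving half the weight of each support point $(t,z)$ to $(t,0)$. One such pair, taken as a design, has $U=J(t)zz\T/4$. By concavity, $U(\xi')\ge S(\xi)/4$.
\end{proof}

The repaired design need not satisfy the linearity condition. The first theorem shows that it cannot in general be made to, and that the constant is the best possible. All theorems are proved in the Appendix.

\begin{theorem}\label{thm:four}
For every region, link and criterion, $\eff_\Phi(K)\ge1/4$. Suppose that $J(t)=1/t$ for $t>0$, as for a Poisson response with mean $t$. Then for each $p\ge2$ there are simplices $K^\delta\subset\real^p$ with $\eff_D(K^\delta)\to1/4$ as $\delta\to0$. If $p\ge4$, then on the same simplices
\[
\frac{\sup[\Phi_D\{U(\xi)\}:\xi\mbox{ satisfies the linearity condition}]}{\sup_\xi\Phi_D\{U(\xi)\}}\to0.
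\]
\end{theorem}

We next fix the link and find its exact worst case for a contrast. For $s<t<v$ in $\mathcal T$, write $t=\lambda s+(1-\lambda)v$. Let $\tau$ be the tent function that is $0$ at $s$ and $v$, is $1$ at $t$, and is linear in between. Set
\begin{equation}\label{eq:kappa}
\kappa=\inf_{s<t<v}\Big[\{\sigma(t)+\lambda\sigma(s)+(1-\lambda)\sigma(v)\}\max_{s\le r\le v}\frac{\tau(r)}{2\sigma(r)}\Big].
\end{equation}

\begin{theorem}\label{thm:link}
For every link and every $p\ge2$, $\inf_{K,c}\eff_c(K)=\kappa^2$. This equals one if and only if $\sigma$ is convex. In that case, for every $K$ and $c$, some design with equal weights on two points of the same level maximizes both $\Phi_c\{L(\xi)\}$ and $\Phi_c\{U(\xi)\}$.
\end{theorem}

The function $\sigma$ is convex whenever $J$ is log-concave, and many standard links qualify. It is constant in every model where a monotone transformation of $Y$ equals $t$ plus an independent error. It is $2\cosh(t/2)$ for logistic regression, $e^{-t/2}$ for log-linear Poisson regression, and linear for gamma regression with the reciprocal link. For the probit link, $(\log J)''(t)=-2+H'(t)+H'(-t)<0$, because the normal hazard function $H$ has $H'<1$.

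In all these models the best experiment for a ratio of coefficients, on any convex region, compares two settings that give the same response distribution. Such a design satisfies the linearity condition trivially. Comparing doses of equal effect is an old principle of bioassay (Finney, 1978), and Theorem~\ref{thm:link} says when it is fully efficient.

We can also fix the region and let the link vary.

\begin{theorem}\label{thm:ellipsoid}
The following statements about a region $K$ are equivalent.
\begin{enumerate}
\item[(a)] $K$ is an ellipsoid.
\item[(b)] For every $\beta_0$, link and design $\xi$, some design $\xi'$ satisfies the linearity condition and has $U(\xi')\ge L(\xi)$.
\item[(c)] $\eff_c(K)=1$ for every $\beta_0$, link and contrast $c$.
\end{enumerate}
\end{theorem}

When the whole vector is estimated, convexity of $\sigma$ no longer removes the loss. It does make the loss vanish as the dimension grows, uniformly over regions. By Theorem~\ref{thm:four} this is false for general links.

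\begin{theorem}\label{thm:D}
There are absolute constants $C_1,C_2,p_0>0$ with the following properties. If $\sigma$ is convex, every region $K\subset\real^p$ has
\[
\eff_D(K)\ge1-C_1p^{-1/2}.
\]
For every link and every $p\ge p_0$, some simplex $K\subset\real^p$ has $\eff_D(K)\le1-C_2p^{-1/2}$.
\end{theorem}

The designs above put several points on exactly the same level of an unknown index, so we must check that their information can be realized. This can be done in two stages. Let $\Phi$ be $\Phi_D$ or $\Phi_c$, and fix $0<\epsilon<1/2$. Use the first $\lfloor\epsilon n\rfloor$ of $n$ runs to obtain estimates $\tilde\beta$, $\tilde l$ and $\tilde J>0$, and complete the unit vector $\tilde\beta$ to an orthogonal matrix $(\tilde\beta,\tilde\Gamma)$. For second-stage points $x_i$, put $t_i=\tilde\beta\T x_i$ and $z_i=\tilde\Gamma\T x_i$. Let $\bar z_i$ be the mean of the $z_j$ with $t_j=t_i$, and let
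\[
\tilde U=\frac1n\sum_i\tilde J(t_i)(z_i-\bar z_i)(z_i-\bar z_i)\T .
\]
Fix a ball in $K$ with center $x_*$ and radius $r_*$. Divide $\lfloor\epsilon n\rfloor$ second-stage runs as evenly as possible among the points $x_*\pm r_*\tilde\Gamma e_j$, where the $e_j$ are the coordinate vectors. Choose the remaining runs to maximize $\Phi(\tilde U)$ to within $1/n$, with $\tilde\Gamma$ in place of $\Gamma$. Finally, set
\[
\hat\theta=\frac1n\tilde U^{-1}\sum_i(z_i-\bar z_i)\tilde l(t_i,Y_i),\qquad
\hat\beta=\frac{\tilde\beta+\tilde\Gamma\hat\theta}{\|\tilde\beta+\tilde\Gamma\hat\theta\|}.
\]

\begin{theorem}\label{thm:attain}
(a) Assume that $\tilde\beta-\beta_0=O_p(n^{-1/2})$ and
\begin{equation}\label{eq:pilot}
\sup_{t\in\tilde\beta\T K}\Big[|\tilde J(t)-J(t)|+\int\{\tilde l(t,y)-l(t,y)\}^2\eta(y|t)\,d\nu(y)\Big]=o_p(1).
\end{equation}
Then $\sqrt n\,\tilde U^{1/2}\tilde\Gamma\T(\hat\beta-\beta_0)$ converges in distribution to $N(0,I_q)$, and
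\[
\Phi(\tilde U)\ge(1-2\epsilon)\sup_\xi\Phi\{U(\xi)\}-o_p(1).
\]
(b) Allow each run to be chosen in $K$ on the basis of all earlier data. The local asymptotic minimax value of $n$ times the mean squared error for $c\T\beta_0$ is at least $1/\sup_\xi\Phi_c\{L(\xi)\}$ when the link is known, and at least $1/\sup_\xi\Phi_c\{U(\xi)\}$ when it is unknown.
\end{theorem}

The hypotheses in (a) are the counterparts of those in Shao et al.\ (2010), and require no rate for $\tilde l$. For example, suppose that $Y$ comes from a known natural exponential family, with an unknown mean $\mu(t)$ that has a continuous positive derivative. Least squares on runs drawn uniformly from the ball gives $\tilde\beta$ (Li and Duan, 1989). Now replicate runs on a grid of mesh $n^{-1/10}$ along a chord joining the extremes of $\tilde\beta\T x$ in $K$. The averages and their difference quotients estimate $\mu$ and $\mu'$ uniformly, which gives (\ref{eq:pilot}).

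\section{Discussion}

For a given design, the linearity condition is exactly what is needed to dispense with the link. When the design can be chosen, it is not always the right target. On an ellipsoid it is free. On other regions it can be far more expensive than the link it replaces, and it is better to arrange for runs that share a level. For the standard links, this loses nothing on a contrast and little on the whole vector when $p$ is large.

Convexity of the region is essential: on a curve that meets each level once, every design has $U=0$. We have not found the best constants in Theorem~\ref{thm:D}. We conjecture that Theorem~\ref{thm:ellipsoid} remains true with $\eff_D$ in place of $\eff_c$, but have proved this only for $p=2$, where the two coincide.

\newpage
\heading{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The first claim follows from Lemma~\ref{lem:pair}. For the others, let $0<\delta<1/4$ and $t_i=\delta^{2(q+1-i)}$ for $i=0,\dots,q+1$. Let $K^\delta$ have the vertices $(t_0,0)$, $(1,0)$ and $(t_i,\sqrt{t_i}\,e_i)$, $1\le i\le q$. At a point of level $t$, the barycentric weight of vertex $i$ is at most $\min(1,t/t_i)$. Thus $y_i=z_i/\sqrt t$ satisfies
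\[
0\le y_i\le\rho_i(t),\qquad\rho_i^2(t)=\min(t/t_i,\,t_i/t),
\]
and $U_{ii}=\E\{\Var(y_i|T)\}\le\E\rho_i^2(T)/4$. For each $t$, at most one $\rho_i^2(t)$ exceeds $\delta$. Therefore every design has
\[
\Phi_D(U)\le\tr(U)/q\le(1+q\delta)/(4q).
\]

Now put weight $\sqrt\delta$ on each of $(t_0,0)$ and $(1,0)$, and weight $(1-2\sqrt\delta)/q$ on each other vertex. For an affine function $m$ write $m_i=m(t_i)/\sqrt{t_i}$. For a unit vector $h$,
\[
h\T Lh=\min_m\Big\{\frac{1-2\sqrt\delta}{q}\sum_{i=1}^q(h_i-m_i)^2+\sqrt\delta\,(m_0^2+m_{q+1}^2)\Big\}.
\]
Comparison with $m=0$ shows that the minimizer has $|m_0|,|m_{q+1}|\le\delta^{-1/4}$. Since $|m(t_i)|\le|m(t_0)|+t_i|m(1)|$, it has $|m_i|\le\delta(|m_0|+|m_{q+1}|)\le2\delta^{3/4}$ for $1\le i\le q$. Hence $L\to I_q/q$, and $\eff_D(K^\delta)\to1/4$. It also follows that $\sup_\xi\Phi_D(U)\to1/(4q)$.

Let $q\ge3$, and let $\xi$ satisfy the linearity condition. We claim that some diagonal entry of $U$ is at most $2\sqrt\delta$. We may suppose that $U_{11}>\delta$ and $U_{33}>\delta$. Then $\xi$ uses a level $s<t_1/\delta=\delta t_2$ and a level $v>\delta t_3=t_2/\delta$. On the levels of $\xi$, $\E(Z_2|T=t)/\sqrt{t_2}$ agrees with an affine function $m$, with $0\le m(s)\le\delta$ and $0\le m(v)\le1$. At a level $t\in[\sqrt\delta\,t_2,\,t_2/\sqrt\delta]$ we get
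\[
\Var(y_2|T=t)\le\rho_2(t)\E(y_2|T=t)\le m(t)\le m(s)+t/v\le2\sqrt\delta.
\]
At all other levels the variance is at most $\rho_2^2(t)\le\sqrt\delta$. So $U_{22}\le2\sqrt\delta$, as claimed. All diagonal entries are at most one, and Hadamard's inequality gives $\det U\le2\sqrt\delta$.
\end{proof}

The next two proofs use a form of Elfving's theorem. For $h\in\real^q$, let $f_h(t)$ and $g_h(t)$ be the maximum and minimum of $h\T z$ on $K_t$, and put $w_h=f_h-g_h$. These functions are continuous on $I$, and $f_h$, $-g_h$ and $w_h$ are concave. Define two norms by
\[
\|h\|_U=\max_{t\in I}\frac{w_h(t)}{2\sigma(t)},\qquad
\|h\|_L=\min_{a,b\in\real}\ \max_{(t,z)\in K}\frac{|h\T z-a-bt|}{\sigma(t)},
\]
and denote their duals by a star.

\begin{lemma}\label{lem:dual}
For $M=U$ and $M=L$,
\[
\sup_\xi\Phi_c\{M(\xi)\}=\min_{c\T\Gamma h=1}\|h\|_M^2=(\|\Gamma\T c\|_M^*)^{-2}.
\]
Consequently $\inf_c\eff_c(K)=\inf_{h\ne0}\|h\|_U^2/\|h\|_L^2$.
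\end{lemma}

\begin{proof}
First, $\sup_\xi h\T M(\xi)h=\|h\|_M^2$. For $U$, this holds because the largest variance on an interval of length $w$ is $w^2/4$. For $L$, apply the minimax theorem to $\E\{J(T)(h\T Z-a-bT)^2\}$. This is convex in $(a,b)$ and linear in the weighted moment matrix of $(1,T,Z)$, which ranges over a compact convex set.

Let $\mathcal M$ be the closure of the set of matrices $A$ with $0\le A\le M(\xi)$ for some $\xi$. It is compact and, by concavity of $M$, convex. The minimax theorem gives
$\max_{A\in\mathcal M}\Phi_c(A)=\min_{c\T\Gamma h=1}\|h\|_M^2$.
Taking the closure does not raise the supremum. Indeed, fix $\xi_0$ with $M(\xi_0)$ nonsingular. If $M(\xi_k)\ge A_k\to A$ and $0<\epsilon<1$, then $M\{(1-\epsilon)\xi_k+\epsilon\xi_0\}\ge(1-\epsilon)A$ for large $k$. The last claim holds because duality reverses inequalities between norms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
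Shrinking the triple in (\ref{eq:kappa}) to a point shows that $\kappa\le1$, and taking $r=t$ shows that $\kappa\ge1/2$. Write $\Sigma=\sigma(t)+\lambda\sigma(s)+(1-\lambda)\sigma(v)$.

Let $\|h\|_U=1$. To prove that $\|h\|_L\le1/\kappa$, we need an affine function between $F=f_h-\sigma/\kappa$ and $G=g_h+\sigma/\kappa$. We use the three-point test of Nikodem and W\c{a}sowicz (1995). Note that $F\le G$. By concavity, $w_h(t)\tau(r)\le w_h(r)\le2\sigma(r)$ for $s\le r\le v$, so $w_h(t)\le\Sigma/\kappa$. Since $g_h$ is convex and $f_h$ is concave, this gives
\[
F(t)\le\lambda G(s)+(1-\lambda)G(v),\qquad G(t)\ge\lambda F(s)+(1-\lambda)F(v).
\]
Thus any three of the strips $\{(a,b):F(t)\le a+bt\le G(t)\}$ meet. Two distinct strips have a compact intersection, so by Helly's theorem all the strips meet. Lemma~\ref{lem:dual} now gives $\eff_c(K)\ge\kappa^2$.

Conversely, fix a triple and take $K=\{(r,z_1):s\le r\le v,\ 0\le z_1\le\tau(r)\}\times[0,1]^{q-1}$ and $h=e_1$. Then $\|h\|_U=\max\tau/(2\sigma)$. Every affine $m$ satisfies
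$1=\{1-m(t)\}+\lambda m(s)+(1-\lambda)m(v)$,
so $\|h\|_L\ge1/\Sigma$. By Lemma~\ref{lem:dual}, $\inf_{K,c}\eff_c(K)\le\kappa^2$.

If $\sigma$ is convex, then $\Sigma\ge2\sigma(t)$ and $\kappa=1$. Suppose it is not. Convexity is a local property, so some compact interval contains arbitrarily short triples with $\Sigma<2\sigma(t)$. On that interval $\sigma(r)\ge\sigma(t)(1-C|r-t|)$ for a constant $C$, while $\tau(r)\le1-|r-t|/(v-s)$. For a short enough triple the maximum in (\ref{eq:kappa}) is therefore at $r=t$, and $\kappa<1$.

Finally, let $\sigma$ be convex. The compact symmetric set
\[
B=\bigcup_{t\in I}\frac{K_t-K_t}{2\sigma(t)}
\]
has support function $\|\cdot\|_U$. It is also convex. To see this, take $d_s\in K_s-K_s$ and $d_v\in K_v-K_v$. Any convex combination of $d_s/\{2\sigma(s)\}$ and $d_v/\{2\sigma(v)\}$ has the form
\[
\frac{\lambda d_s+(1-\lambda)d_v}{2\{\lambda\sigma(s)+(1-\lambda)\sigma(v)\}},\qquad0\le\lambda\le1.
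\]
With $t=\lambda s+(1-\lambda)v$, the numerator lies in $K_t-K_t$ and the denominator is at least $2\sigma(t)$, so the point is in $B$. Hence $B$ is the unit ball of $\|\cdot\|_U^*$. The vector $d=\Gamma\T c/\|\Gamma\T c\|_U^*$ therefore equals $(z-z')/\{2\sigma(t)\}$ for some $t$ and some $z,z'\in K_t$. Equal weights on $(t,z)$ and $(t,z')$ give $U=L=dd\T$ and $\Phi_c=(\|\Gamma\T c\|_U^*)^{-2}$. This is the optimal value for $U$, and also for $L$ because $\eff_c(K)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipsoid}]
The sections $K_t$ of an ellipsoid are symmetric about points $m(t)$ that depend affinely on $t$. Average $\xi$ with its image under $(t,z)\mapsto(t,2m(t)-z)$. The resulting design has $\E(Z|T)=m(T)$ and
\[
U(\xi')=\E_\xi[J(T)\{Z-m(T)\}\{Z-m(T)\}\T]\ge L(\xi).
\]
So (a) implies (b). Clearly (b) implies (c).

Assume (c), and fix $\beta_0$, a unit vector $h$ and $\epsilon>0$. Choose a link whose $\sigma$ is a polynomial with $w_h/2<\sigma\le w_h/2+\epsilon$ on $I$. By Lemma~\ref{lem:dual}, $\|h\|_L\le\|h\|_U\le1$. So some affine $m$ satisfies
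\[
w_h/2+|m-(f_h+g_h)/2|=\max(f_h-m,\,m-g_h)\le w_h/2+\epsilon .
\]
Letting $\epsilon\to0$ shows that $(f_h+g_h)/2$ is affine. In other words, in the projection of $K$ on the plane of $\beta_0$ and $\Gamma h$, the chords orthogonal to $\beta_0$ have collinear midpoints.

The Bertrand--Brunn theorem says that a planar convex body is an ellipse if every family of parallel chords has collinear midpoints (see Soltan, 2019). Since $\beta_0$ and $h$ were arbitrary, every planar projection of $K$ is an ellipse. On each plane through the origin, the support function of $K$ is thus a linear function plus a Euclidean norm. Its odd part is then linear on $\real^p$, and its even part is a norm that obeys the parallelogram law. Hence $K$ is an ellipsoid.
\end{proof}

For Theorem~\ref{thm:D} we show that a design can be moved onto a few levels at little cost. Recall that $S(\xi)=\E\{J(T)ZZ\T\}$.

\begin{lemma}\label{lem:levels}
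Assume (\ref{eq:axis}), and let $\sigma$ be convex. For every design $\xi$ and integer $k\ge16$, there is a design $\xi'$ with at most $k$ levels and $S(\xi')=(1-8/k)^2S(\xi)$.
\end{lemma}

\begin{proof}
Consider the sets
\begin{align*}
P&=\{r(1,t):t\in I,\ 0\le r\sigma(t)\le1\},\\
F&=\{r(1,t,z):(t,z)\in K,\ 0\le r\sigma(t)\le1\}.
\end{align*}
The map $(r,rt)\mapsto r\sigma(t)$ is convex, so $P$ is a planar convex body. The set $F$ is the intersection of $P\times\real^q$ with the cone over $K$, and so it is convex too. By (\ref{eq:axis}), $F$ contains $P\times\{0\}$.

By John's theorem, there is an inner product on the plane for which $P$ contains a unit disc, with center $u_0$ say, and lies in the concentric disc of radius two. As $0\in P$, every point of $P$ has norm at most four. The cone generated by $P$ has angle less than $\pi$. Choose $k$ rays in it such that each ray of the cone is within angle $\pi/(2k)$ of a chosen one. Every point of $P$ is then within distance $2\pi/k$ of a chosen ray, and each chosen ray corresponds to one level.

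Put $\epsilon=8/k$. For a support point $(t,z)$ of $\xi$, write $u=(1,t)/\sigma(t)$ and $y=z/\sigma(t)$, so that $(u,y)\in F$. Pick $u'$ on a chosen ray within $2\pi/k$ of $(1-\epsilon)u+\epsilon u_0$. Since $2\pi/k<\epsilon$, we have $u'=(1-\epsilon)u+\epsilon u''$ with $u''$ interior to $P$. Hence $u'\ne0$, and
\[
(u',(1-\epsilon)y)=(1-\epsilon)(u,y)+\epsilon(u'',0)\in F.
\]
Write this point as $r(1,t',z')$, and put $z''=r\sigma(t')z'$. Then $z''\in K_{t'}$ by (\ref{eq:axis}), and $z''/\sigma(t')=(1-\epsilon)z/\sigma(t)$. Moving each $(t,z)$ to its $(t',z'')$ gives $\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
\emph{The bound for all regions.} Assume (\ref{eq:axis}), and take any $\xi$ with $L(\xi)$ nonsingular. A linear change of $z$ does not affect ratios of determinants, so we may suppose that $S(\xi)=I_q$. Then $\det L(\xi)\le1$, and it suffices to find a design with $-\log\det U\le C\sqrt q$ for an absolute constant $C$.

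For $j\ge4$, let $\xi_j$ be the design of Lemma~\ref{lem:levels} with $k=2^j$, and put $a_j=(1-8\cdot2^{-j})^2$. Then $U(\xi_j)=a_jI_q-R_j$, where
\[
R_j=\E_{\xi_j}\{J(T)\E(Z|T)\E(Z|T)\T\}
\]
has rank at most $2^j$ and $0\le R_j\le a_jI_q$. Let $V_j$ be the sum of the ranges of $R_4,\dots,R_j$. Let $\xi_3$ be the design in the proof of Lemma~\ref{lem:pair}, with $a_3=1/4$ and $V_3=\{0\}$. If $Q_j$ is the projection on $V_j^\perp$, then for all $j\ge3$,
\[
U(\xi_j)\ge a_jQ_j,\qquad a_j\ge\max(1/4,\,1-16\cdot2^{-j}).
\]

Choose $m$ with $16\sqrt q\le2^m<32\sqrt q$. Mix $\xi_3,\dots,\xi_m$ with weights $\pi_j$ proportional to $4^j$, so that $\frac34 4^{j-m}\le\pi_j\le4^{j-m}$. By concavity, the mixture has $U\ge A=\sum_j\pi_ja_jQ_j$. The spaces $V_j$ are nested, so we can read off the eigenvalues of $A$. For $4\le j\le m$, the space $V_j\cap V_{j-1}^\perp$ has dimension at most $2^j$, and the eigenvalue there is at least $\pi_{j-1}/4\ge4^{j-m-3}$. On $V_m^\perp$ the eigenvalue is
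\[
\sum_j\pi_ja_j\ge\max(1/4,\,1-32\cdot2^{-m}).
\]
Using $-\log x\le4(1-x)$ on $[1/4,1]$, we obtain
\[
-\log\det U\le128\,q\,2^{-m}+\log4\sum_{j\le m}2^j(m-j+3)\le128\,q\,2^{-m}+12\cdot2^m\le400\sqrt q .
\]

\emph{The simplex.} First let $J=1$. Put $d=p+1$ and $t_i=i/d$ for $1\le i\le d$, and let
\[
W=\Big\{h\in\real^d:\sum h_i=\sum t_ih_i=0\Big\},
\]
a space of dimension $q$. For a probability vector $x\in\real^d$, let $t=\sum t_ix_i$ and let $z$ be the projection of $x$ on $W$. These are affine coordinates, and the points $(t,z)$ form a simplex $K$. The uniform design on its vertices has $L=I_q/d$.

Let $k=\lfloor\sqrt{d/(8\pi)}\rfloor$ and
\[
\phi(t)=\sqrt{2/d}\,(\cos2\pi jt,\ \sin2\pi jt)_{1\le j\le k}\in\real^{2k}.
\]
Then $\|\phi\|=\rho$ and $\|\phi'\|\le2\pi k\rho$, where $\rho^2=2k/d$. The matrix $B$ with columns $\phi(t_1),\dots,\phi(t_d)$ has orthonormal rows, each summing to zero. We claim that every probability vector $x$ of level $t$ satisfies
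\begin{equation}\label{eq:cert}
\|x\|^2+\|Bx-\phi(t)\|^2\le1.
\end{equation}
For fixed $t$ the left side is convex in $x$, so it is enough to check the extreme points of the section. These have the form $x=\lambda e_i+(1-\lambda)e_j$, $i\ne j$, for which $\|x\|^2=1-2\lambda(1-\lambda)$. The norm $\|Bx-\phi(t)\|$ is at most $2\rho$. It is also at most
\[
2\pi k\rho\{\lambda|t_i-t|+(1-\lambda)|t_j-t|\}\le4\pi k\rho\lambda(1-\lambda).
\]
Multiplying the two bounds gives $\|Bx-\phi(t)\|^2\le16\pi k^2\lambda(1-\lambda)/d\le2\lambda(1-\lambda)$, which proves (\ref{eq:cert}).

Let $A$ be the matrix of the form $\|h\|^2+\|Bh\|^2$ on $W$. Its eigenvalues are at least one. At least $2k-1$ of them equal two, because the row space of $B$ meets $W$ in that many dimensions. Under any design, $x-\E(x|T)$ lies in $W$ and equals $Z-\E(Z|T)$. Therefore
\[
\tr(AU)\le\E\{\|x\|^2+\|Bx-\phi(T)\|^2\}\le1.
\]
The arithmetic--geometric mean inequality gives $(\det A\det U)^{1/q}\le1/q$, and so
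\[
\eff_D(K)\le(1+2/q)\,2^{-(2k-1)/q}.
\]
For a general link, map the levels affinely into an interval on which $\max J/\min J\le1+1/p$. This multiplies the bound by at most $1+1/p$. Since $k$ has order $\sqrt p$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
(a) We follow the sample-splitting and contiguity argument of Bickel (1982). Condition on the first stage, and put $\theta=\tilde\Gamma\T\beta_0$. It is enough to treat deterministic first-stage sequences for which $\sqrt n(\tilde\beta-\beta_0)$ is bounded and the left side of (\ref{eq:pilot}) tends to zero. Passing to subsequences, we may assume that $\sqrt n\theta\to\theta_*$, that $\tilde U\to U_*$, and that $n^{-1}\sum J(t_i)z_iz_i\T$ converges. The runs on the ball make $U_*$ nonsingular.

The true index of run $i$ is $t_i+\theta\T z_i+O(1/n)$. Let $P_n^0$ be the law under which the $Y_i$ are independent with densities $\eta(\cdot|t_i)$. Our assumptions make $t\mapsto\sqrt{\eta(\cdot|t)}$ continuously differentiable in $L^2(\nu)$. So differentiability in quadratic mean, and square integrability of the scores, hold uniformly on compact sets of levels. As in van der Vaart (1998, Theorem 7.2), the log likelihood ratio of the true law to $P_n^0$ is
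\[
\sum_i\theta\T z_i\,l(t_i,Y_i)-\frac12\sum_iJ(t_i)(\theta\T z_i)^2+o_p(1),
\]
and the two laws are contiguous.

Let $\Delta_n=n^{-1/2}\sum(z_i-\bar z_i)l(t_i,Y_i)$, and define $\tilde\Delta_n$ in the same way from $\tilde l$. The vectors $z_i-\bar z_i$ sum to zero on each level. Hence $\tilde\Delta_n-\Delta_n$ has mean zero under $P_n^0$, whatever the bias of $\tilde l$, and its variance tends to zero by (\ref{eq:pilot}). By contiguity it is $o_p(1)$ under the true law too. Under $P_n^0$, $\Delta_n$ and the log likelihood ratio are jointly asymptotically normal, with cross-covariance $U_*\theta_*$. Le Cam's third lemma shows that $\Delta_n$ converges to $N(U_*\theta_*,U_*)$ under the true law. Thus $\sqrt n(\hat\theta-\theta)$ converges to $N(0,U_*^{-1})$. Since $\hat\beta-\beta_0=\tilde\Gamma(\hat\theta-\theta)+O_p(1/n)$, the first claim follows.

For the second claim, take a design $\xi$ that nearly maximizes $\Phi(U)$. After a slight mixing we may assume that $U(\xi)$ is nonsingular. After a slight contraction toward $x_*$, which keeps equal levels equal, we may also assume that its support is interior to $K$. Let $R_n\to I_p$ be rotations with $R_n\beta_0=\tilde\beta$. The value of either criterion at a given design does not depend on the choice of $\tilde\Gamma$, so we may compute it with $R_n\Gamma$. For large $n$ the image of $\xi$ under $R_n$ lies in $K$, and it has the same coordinates in the new frame as $\xi$ had in the old one. Allocate the $n-2\lfloor\epsilon n\rfloor$ free runs to it, rounding the weights. This gives $\tilde U\ge(1-2\epsilon)U(\xi)+o(1)$, because adding runs cannot reduce a within-level sum of squares. The design actually chosen is at least as good, up to $1/n$.

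(b) Take $h$ with $c\T\Gamma h=1$, and a polynomial $m$. For small $s$ consider the densities
\[
\eta\{y\,|\,t+sh\T z-s\,m(t+sh\T z)\}.
\]
They form a family of single-index models with directions $\beta_s$ proportional to $\beta_0+s\Gamma h$, and $c\T\beta_s$ has derivative one at $s=0$. If $m$ is affine, they lie in the known-link model. As $s\to0$, the Fisher information for $s$ in one run is at most
\[
\max_{(t,z)\in K}J(t)\{h\T z-m(t)\}^2+o(1).
\]
The conditional scores of successive runs are martingale differences, so any sequential experiment has at most $n$ times this information. By the van Trees inequality (Gill and Levit, 1995), the local asymptotic minimax risk along the family is at least the reciprocal of the maximum. The best affine $m$ makes the maximum equal to $\|h\|_L^2$. Polynomials approaching $(f_h+g_h)/2$ make it approach $\|h\|_U^2$. Minimizing over $h$ and applying Lemma~\ref{lem:dual} completes the proof.
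\end{proof}

\heading{References}
\small
\begin{description}

\item[] Bickel, P. J. (1982) On adaptive estimation. Ann. Statist., 10, 647--671.

\item[] Biedermann, S., Dette, H. and Pepelyshev, A. (2006) Some robust design strategies for percentile estimation in binary response models. Canad. J. Statist., 34, 603--622.

\item[] Chernoff, H. (1953) Locally optimal designs for estimating parameters. Ann. Math. Statist., 24, 586--602.

\item[] Cook, R. D. and Nachtsheim, C. J. (1994) Reweighting to achieve elliptically contoured covariates in regression. J. Amer. Statist. Assoc., 89, 592--599.

\item[] Elfving, G. (1952) Optimum allocation in linear regression theory. Ann. Math. Statist., 23, 255--262.

\item[] Finney, D. J. (1978) Statistical Method in Biological Assay, 3rd ed. Griffin.

\item[] Ford, I., Torsney, B. and Wu, C. F. J. (1992) The use of a canonical form in the construction of locally optimal designs for non-linear problems. J. Roy. Statist. Soc. Ser. B, 54, 569--583.

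\item[] Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1, 59--79.

\item[] In, C. W., Li, Y., Tai, W. M. and Wu, X. (2026) Active regression for single-index models with unknown link functions. arXiv:2608.01287.

\item[] Li, K. C. and Duan, N. (1989) Regression analysis under link violation. Ann. Statist., 17, 1009--1052.

\item[] Ma, Y., Jiang, F. and Henmi, M. (2020) Understanding and utilizing the linearity condition in dimension reduction. Statist. Sinica, 30, 763--781.

\item[] Ma, Y. and Zhu, L. (2013) Efficient estimation in sufficient dimension reduction. Ann. Statist., 41, 250--268.

\item[] Nikodem, K. and W\c{a}sowicz, S. (1995) A sandwich theorem and Hyers--Ulam stability of affine functions. Aequationes Math., 49, 160--164.

\item[] Pukelsheim, F. (1993) Optimal Design of Experiments. Wiley.

\item[] Radloff, M. and Schwabe, R. (2019) Locally $D$-optimal designs for non-linear models on the $k$-dimensional ball. J. Statist. Plann. Inference, 203, 106--116.

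\item[] Shao, Y., Cook, R. D. and Weisberg, S. (2010) The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

\item[] Silvey, S. D. and Titterington, D. M. (1973) A geometric approach to optimal design theory. Biometrika, 60, 21--32.

\item[] Soltan, V. (2019) Characteristic properties of ellipsoids and convex quadrics. Aequationes Math., 93, 371--413.

\item[] van der Vaart, A. W. (1998) Asymptotic Statistics. Cambridge University Press.

\item[] Woods, D. C., Lewis, S. M., Eccleston, J. A. and Russell, K. G. (2006) Designs for generalized linear models with several variables and model uncertainty. Technometrics, 48, 284--292.

\end{description}

\end{document}
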